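# Learning Bounds for Products of Arbitrarily Many Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the kernel of a large margin classifier is a product of non-negative kernels, each picked from a base family after seeing the data, with no limit on the number of factors. The classifiers obtained this way can overfit at every sample size. We show that such products are nevertheless learnable. Any homogeneous classifier with margin $\gamma$ can be *pruned*, in polynomial time, to one that evaluates only $\tilde{\mathcal O}(1/\gamma^2)$ factors. The error of the pruned classifier exceeds the empirical margin error of the original by at most $\sqrt{\tilde{\mathcal O}(d_\phi/\gamma^2)/n}$, where $d_\phi$ is the pseudodimension of the family of **single** factors and their powers. This is optimal up to logarithms. For Gaussian kernels with $\ell$ learned bandwidths, the dependence on the dimension drops from $\ell$ to $\log\ell$, with no sparsity or norm assumption. For a Gaussian kernel on a learned ReLU layer, the bound depends on neither the width nor the weights. For products of $\ell$ given kernels with unknown exponents, we also give a learning algorithm that runs in polynomial time at each fixed margin and keeps the logarithmic dependence of the sample size on $\ell$.

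## 1 Introduction

A support vector machine (SVM) is only as good as its kernel, and so the kernel is often assembled from simpler ones with the help of the training data. The two basic ways to assemble kernels are to add them and to multiply them. The statistical price of addition is well understood, and it does not grow with the number of summands. For multiplication, the known bounds charge for every factor. In this paper we determine the price of unrestricted multiplication, up to logarithmic factors.

### 1.1 Learning a Product of Kernels

Given a base family $\mathcal K$, we study the family of its pointwise products:

$$\mathcal K^\times \stackrel{\text{def}}{=} \{K_1K_2\cdots K_p \mid p\ge1,\ K_1,\dots,K_p\in\mathcal K\}. \tag{1}$$

Many kernels tuned in practice have this form. If $d_1,\dots,d_\ell$ are squared Hilbert space distances, the multiplicative counterpart [4] of multiple kernel learning [2] searches over

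$$K_\lambda(x,x')=\exp\Big(-\sum_{a=1}^\ell\lambda_ad_a(x,x')\Big),\qquad \lambda\in[0,\infty)^\ell. \tag{2}$$

The choice $d_a(x,x')=(x[a]-x'[a])^2$ gives the Gaussian kernels with diagonal covariance, whose tuning is known as feature scaling or automatic relevance determination [3]. One can also learn the features on which the Gaussian kernel acts [5]. With a layer of $p$ ReLU units on $\mathbb R^\ell$, this gives

$$K(x,x')=\exp\Big(-\sum_{a=1}^p(g_a(x)-g_a(x'))^2\Big),\qquad g_a(x)=\max(0,\langle w_a,x\rangle+b_a). \tag{3}$$

### 1.2 Bounds for Sums and Products—Previous Work

Srebro and Ben-David [1] proved that $\tilde{\mathcal O}(d_\phi+1/\gamma^2)$ examples suffice for learning with margin $\gamma$ and a kernel family of pseudodimension $d_\phi$. For the family (2) this is $\tilde{\mathcal O}(\ell+1/\gamma^2)$. For products of $p$ kernels from a base family of pseudodimension $d_\phi$, their covering argument gives $\tilde{\mathcal O}(pd_\phi+1/\gamma^2)$, which says nothing when $p$ is unrestricted.

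Later work removed the corresponding dependence for sums. Convex combinations of $\ell$ kernels need $\mathcal O(\log\ell/\gamma^2)$ examples [6, 7]. The Rademacher chaos bound of Ying and Campbell [8] gives $\tilde{\mathcal O}(d_\phi/\gamma^2)$ for the whole convex hull of a family. These arguments use linearity in the kernel. Applied to all products of $p$ out of $\ell$ kernels, they again give a bound proportional to $p$.

Ruan, Liu and Jordan [9] obtain sample sizes logarithmic in the dimension for kernel feature selection, under an $l_1$ constraint on the feature weights. We know of no such bound for unconstrained weights, and of no general bound for (1). There is a good reason for this: uniform convergence fails for these families (see the Appendix).

### 1.3 New Bounds, Independent of the Number of Factors

We get around this failure by modifying the trained classifier. Let $\mathcal K$ be a family of non-negative normalized kernels, closed under powers, with pseudodimension $d_\phi$. Take any kernel in $\mathcal K^\times$ and any unit-norm predictor $f$ for it, found by any method. We construct a classifier $h_f$ that uses $\tilde{\mathcal O}(1/\gamma^2)$ of the factors (Theorem 1) and satisfies

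$$\operatorname{err}(h_f)\le\widehat{\operatorname{err}}^\gamma(f)+\sqrt{\tilde{\mathcal O}(d_\phi/\gamma^2)/n}$$

(Theorem 2). Arbitrary products therefore obey the same bound as arbitrary convex combinations. In particular:

- The family (2), which includes the diagonal Gaussian kernels, is learnable from $\tilde{\mathcal O}(\log\ell/\gamma^2)$ examples (Lemma 9). Up to logarithms in $n$ and $1/\gamma$, no learner does better (Theorem 3).
- The family (3) is learnable from $\tilde{\mathcal O}(\ell/\gamma^2)$ examples, whatever the width and the size of the weights (Lemma 10).
- For (2), the non-convex search for a kernel can be bypassed. At each fixed margin, a linear program of polynomial size learns separable data, with a sample size that is still essentially logarithmic in $\ell$ (Theorem 4).

As in [1], classifiers are homogeneous. Here this is necessary. The Appendix shows that the result fails if we allow a bias term, allow negative kernel values, or replace the Gaussian by any non-trivial scale mixture of Gaussians.

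### 1.4 Plan of the Proof

A margin of $\gamma$ forces the data into $\mathcal O(1/\gamma^2)$ clusters of logarithmic radius. Near a reference point, the feature vector of a product kernel is concentrated on components in which only a few factors deviate from their reference values. We sample $\mathcal O(1/\gamma^2)$ of these components. All the remaining factors then enter the prediction through one scalar function. That function can be arbitrarily complex, but it is non-negative, so deleting it does not change the predicted sign.

To make this work for all clusters at once, we split the data into far-apart groups, whose inverse squared margins add up, and recognize the group of a point from a few more factors (Section 3). We are left with $\tilde{\mathcal O}(1/\gamma^2)$ kernels and $\tilde{\mathcal O}(1/\gamma^2)$ support vectors. Covering kernels as functions on pairs, as in [1], makes the costs of these two choices add (Section 4).

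Several tools are borrowed. Lemma 5 adapts coordinate sampling for nearest neighbor search [11]. Lemma 6 is the exponential shift decomposition [12]. Lemma 7 uses $l_2$-sampling of inner products, as in [13]. Bounding the error of a compressed classifier in place of the trained one follows [14, 19], and learnability without uniform convergence is known to occur for partial concept classes [10].

## 2 Preliminaries

**Notation:** Throughout, $0<\gamma\le1/2$, $L=\ln(2/\gamma^2)$ and $r=\sqrt L$. Constants in $\mathcal O(\cdot)$ are absolute, and $\tilde{\mathcal O}(\cdot)$ hides powers of $\log n$, $L$ and $\log(1/\delta)$. Samples are multisets, and we sometimes write $x$ for a labeled point $(x,y)$. The usual measurability conditions are assumed.

### 2.1 Margins

For a kernel $K(x,x')=\langle\phi(x),\phi(x')\rangle$, let $\mathcal F_K=\{x\mapsto\langle w,\phi(x)\rangle\mid\|w\|\le1\}$. The training set consists of $n$ i.i.d. copies of a pair $(X,Y)$ with $Y\in\{\pm1\}$. We write $\operatorname{err}(f)=\Pr(Yf(X)\le0)$, and $\widehat{\operatorname{err}}^\gamma(f)$ for the fraction of training points with $yf(x)<\gamma$.

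A finite labeled set $S$ is **$\gamma$-separated** by $K$ if some $f\in\mathcal F_K$ has $yf(x)\ge\gamma$ on $S$. For non-empty $G\subseteq S$, let $\gamma_G\ge\gamma$ be the best margin attainable on $G$. By duality, it is the least norm in the convex hull of $\{y\phi(x)\mid(x,y)\in G\}$.

**Fact 1 (Perceptron).** *If finitely many labeled unit vectors are linearly separated with margin $\gamma$, there is a list $(\xi_i,y_i)$ of at most $3/\gamma^2$ of them, with repetitions, such that $y\langle\sum_iy_i\xi_i,\xi\rangle\ge1$ for every $(\xi,y)$ in the set.*

To see this, append violators one at a time. After $t$ steps the sum has squared norm at most $3t$, and its inner product with the unit separator is at least $t\gamma$.

**Lemma 2.** *Let $S$ be $\gamma$-separated by $K$, where $K(x,x)=1$ and $0\le K\le e^{-\rho^2}$ for a pseudometric $\rho$.*

*(a) If non-empty subsets $G_1,G_2,\dots$ of $S$ are at pairwise distance at least $r$, then $\sum_j\gamma_{G_j}^{-2}\le2/\gamma^2$.*

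*(b) There are $m\le2/\gamma^2=e^L$ points of $S$, called **centers**, at pairwise distance at least $r$, such that every point of $S$ is within $r$ of a center.*

*Proof.* Let $\xi_j$ be the least-norm vector for $G_j$. Set $Z=\sum_j\gamma_{G_j}^{-2}$ and $\xi=Z^{-1}\sum_j\gamma_{G_j}^{-2}\xi_j$. For $i\ne j$ we have $|\langle\xi_i,\xi_j\rangle|\le e^{-r^2}=\gamma^2/2$. Hence $\gamma^2\le\|\xi\|^2\le1/Z+\gamma^2/2$, which gives (a). For (b), take a maximal subset with pairwise distances at least $r$, and apply (a) to its singletons. □

### 2.2 Base Families and Their Covering Numbers

**Definition 1.** *A **base family** is a set $\mathcal K$ of kernels with $K\ge0$ and $K(x,x)=1$ that contains the pointwise powers $K^2,K^3,\dots$ of each of its members.*

Adding powers to a family does not change $\mathcal K^\times$. The last condition only specifies which family's pseudodimension is measured.

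Following [1], the pseudodimension of $\mathcal K$ is the largest $M$ for which there are pairs $(x_i,x_i')$ and thresholds $t_i$, $i\le M$, such that the comparisons $K(x_i,x_i')>t_i$ take all $2^M$ combinations of truth values. We let $d_\phi\ge1$ be an upper bound on it. By an $\eta$-net we mean a set of $[0,1]$-valued functions that approximates every member of a class to within $\eta$ on all the given pairs.

**Fact 3 ([15, Theorem 12.2]).** *On any $M$ pairs and for $0<\eta<1$, the family $\mathcal K$ has an $\eta$-net of size $(2M/\eta)^{\mathcal O(d_\phi)}$.*

A long product may consist of factors that are all very close to one. We will need to view such factors under magnification.

**Definition 2.** *A **rescaled distance** of a kernel $K$ is a function $D=\min(1,\omega(1-K))$ with $\omega>0$.*

**Lemma 4.** *On any $M$ pairs, the rescaled distances of the members of a base family have an $\eta$-net of size $(2M/\eta)^{\mathcal O(d_\phi)}$.*

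*Proof.* For $\omega\le2$, round $\omega$ to a grid and $K$ to a net. For $\omega>2$, put $N=\lfloor\omega/2\rfloor$, $\kappa=\omega/N\in[2,4]$ and $s=1/N$. Then

$$D=\min\Big(1,\ \kappa\int_{K^N}^1t^{s-1}\,dt\Big).$$

The integrand is at least one, so the value is unchanged if the lower limit is replaced by $u=\max(K^N,1/2)$. The resulting expression is $\mathcal O(1)$-Lipschitz in $(\kappa,s,u)\in[2,4]\times[0,1]\times[1/2,1]$. Round $\kappa$ and $s$ to a grid, and round $K^N\in\mathcal K$ using Fact 3. □

## 3 Pruning a Product of Kernels

In this section we show that a set separated by a long product can be classified using few of its factors. The pseudodimension plays no role yet. We first describe the form of the resulting classifier.

**Definition 3.** *Fix an integer $J$ and a finite set $\mathcal R$ of **rules** $H:[0,1]^{J\times(J+1)\times(J+1)}\to\{\pm1\}$. A **sparse classifier** anchored in $S$ consists of a rule $H\in\mathcal R$, rescaled distances $D_1,\dots,D_J$ and points $z_1,\dots,z_J\in S$. It predicts*

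$$h(x)=H(u(x)),\qquad u(x)=\big(D_a(z_i,z_j)\big)_{1\le a\le J,\ 0\le i,j\le J},\qquad z_0=x.$$

*It is **$\eta$-correct** on $(x,y)$ if $H(u')=y$ whenever $|u'-u(x)|_\infty\le\eta$.*

**Theorem 1.** *For every $\gamma$ and $n\ge2/\gamma^2$ there are $J$, $\eta$ and $\mathcal R$, depending only on $\gamma$ and $n$, with*

$$J=\mathcal O(\gamma^{-2}L^3\log n),\qquad\log(1/\eta)=\mathcal O(L^3\log n),\qquad\log|\mathcal R|=\mathcal O(J\log(1/\eta)),$$

*for which the following holds. Let $S$ be a non-empty set of at most $n$ points that is $\gamma$-separated by $K=K_1\cdots K_p$, where each $K_a$ is a non-negative kernel with $K_a(x,x)=1$. Then some sparse classifier, anchored in $S$ and using rescaled distances of the $K_a$, is $\eta$-correct on all of $S$.*

Fix $S$ and $K_1,\dots,K_p$, with feature maps $\phi_a$. Put

$$\rho_a(x,x')^2=1-K_a(x,x')=\tfrac12\|\phi_a(x)-\phi_a(x')\|^2,\qquad\rho^2=\sum_a\rho_a^2.$$

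Then $\rho$ is a pseudometric and $0\le K\le e^{-\rho^2}$, so Lemma 2 supplies $m$ centers. The proof of Theorem 1 combines three random constructions. The first finds a center near a given point.

**Lemma 5.** *There are random rescaled distances $D_1,\dots,D_M$ of the factors, with $M=\mathcal O(L/\gamma^2)$, such that each $x\in S$ has the following property with probability at least $0.91$. Every center $\hat c$ that minimizes $\Sigma(x,\cdot)=\sum_tD_t(x,\cdot)$ over the centers to within $1/5$ satisfies $\rho(x,\hat c)\le23r$.*

*Proof.* The case $m=1$ is trivial. Otherwise let $\tau_a$ be the maximum of $\rho_a(c,c')^2/\rho(c,c')^2$ over distinct centers $c,c'$, and let $\tau=\sum_a\tau_a$.

We claim that $\tau\le m$. Let $Q_a$ be the Gram matrix of $K_a$ on the centers, let $Q=\sum_aQ_a$, and let $Q^+$ be its pseudoinverse. Then $Q_a\preccurlyeq\operatorname{tr}(Q^+Q_a)\,Q$. Evaluating both sides on differences of two coordinate vectors gives $\tau_a\le\operatorname{tr}(Q^+Q_a)$. These traces sum to $\operatorname{rank}Q\le m$.

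Draw $M=\lceil4m\ln(20m^2)\rceil$ independent indices $a_t$ with probabilities $\tau_a/\tau$, and define a pseudometric $\tilde\rho$ by

$$\tilde\rho^2=\frac1M\sum_t\frac{\tau}{\tau_{a_t}}\rho_{a_t}^2.$$

We have $\mathbf E\tilde\rho^2\le\rho^2$ on every pair. On a pair of centers equality holds, and each summand is at most $m\rho^2$. By the Chernoff bound, with probability at least $1-m^2e^{-M/(4m)}\ge0.95$ we have $\tilde\rho\ge\rho/2$ on all pairs of centers. Let $c$ be a center within $r$ of $x$. By Markov's inequality, $\tilde\rho(x,c)\le5r$ with probability at least $0.96$.

Suppose both events occur. Take $D_t=\min\big(1,\tau\rho_{a_t}^2/(36r^2M\tau_{a_t})\big)$, so that

$$\min\big(1,\tilde\rho^2/(36r^2)\big)\le\Sigma\le\tilde\rho^2/(36r^2).$$

Then $\Sigma(x,\hat c)\le25/36+1/5<1$, which forces $\tilde\rho(x,\hat c)<6r$. Hence $\tilde\rho(c,\hat c)\le11r$, so $\rho(c,\hat c)\le22r$ and $\rho(x,\hat c)\le23r$. □

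The second construction splits most of $S$ into far-apart groups of small diameter. Set $\Delta=2r+2000r(L+5)$, so that $\Delta^2=\mathcal O(L^3)$. Given a partition of $S$ into cells, call $x$ **interior** if its cell contains every point of $S$ within $23r$ of $x$.

**Lemma 6.** *There is a random partition of $S$ in which each point is interior with probability at least $0.95$, and with probability at least $0.99$ all cells have diameter at most $\Delta$.*

*Proof.* Give the centers independent exponential variables $E_c$ of mean $1000r$. Put $x$ in the cell of the center maximizing $Z_c(x)=E_c-\rho(x,c)$.

For every real $t$ we have $\Pr(Z_c(x)>t+46r)\ge e^{-0.046}\Pr(Z_c(x)>t)$. Apply this conditionally with $t=\max_{c'\ne c}Z_{c'}(x)$, and sum over $c$. With probability at least $e^{-0.046}\ge0.95$, the winner at $x$ leads by more than $46r$. Since each $Z_c$ is 1-Lipschitz, $x$ is then interior.

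The winner $c$ has $Z_c(x)\ge-r$, so $\rho(x,c)\le r+E_c$. Finally, $\max_cE_c>1000r(L+5)$ has probability at most $me^{-L-5}\le0.01$. □

The third construction is the main one. It classifies the points of a single group. Define

$$k=\big\lceil\log_2(64e^{2\Delta^2}/\gamma^2)\big\rceil=\mathcal O(L^3),\qquad\Lambda=64(1+n^2\Delta^2)^k/\gamma^2.$$

We use functions of the form

$$F(x)=\sum_{i,t}\alpha_i\beta_t\prod_{a\in I_t}A_a(x_i,x)\prod_{a\in U\setminus I_t}\big(1-v_aD_a(x_i,z)\big)\big(1-v_aD_a(x,z)\big), \tag{4}$$

$$A_a(x',x)=D_a(x',z)+D_a(x,z)-D_a(x',x)-v_aD_a(x',z)D_a(x,z).$$

Here each $I_t\subseteq\{1,\dots,p\}$ has at most $k$ elements, $U=\bigcup_tI_t$, and $D_a$ is a rescaled distance of $K_a$. The points $z,x_i$ lie in $S$, and the parameters satisfy $v_a\in[0,1]$ and $|\alpha_i|,|\beta_t|\le\Lambda$.

**Lemma 7.** *Let $G\subseteq S$ be non-empty with diameter at most $\Delta$. There is a random $F$ of the form (4), in which $i$ and $t$ each take $\mathcal O(1/\gamma_G^2)$ values, such that each $(x,y)\in G$ satisfies $yF(x)\ge\gamma/2$ with probability at least $0.92$.*

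*Proof.* Fix $z\in G$ and let $v_a$ be the maximum of $\rho_a^2$ on $G\times G$. Then $\sum_av_a\le n^2\Delta^2$. Factors with $v_a=0$ equal one on $G\times G$, and we discard them. For the others put $D_a=\min(1,\rho_a^2/v_a)$. On $G$ we have

$$K_a=1-v_aD_a,\qquad K_a(x',x)-K_a(x',z)K_a(x,z)=v_aA_a(x',x). \tag{5}$$

*Expansion around $z$.* Use the feature map $\phi=\bigotimes_a\phi_a$, and let $w$ be a unit vector with margin $\gamma_G$ on $G$. Split the $a$-th feature space into the span of $\phi_a(z)$ and its orthogonal complement. This splits the tensor product into orthogonal components, indexed by the set $I$ of factors in which the complement is taken. Write $w_I$ and $\phi_I(x)$ for the components of $w$ and $\phi(x)$. By (5), on $G$,

$$\langle\phi_I(x'),\phi_I(x)\rangle=\prod_{a\in I}v_aA_a(x',x)\prod_{a\notin I}K_a(x',z)K_a(x,z). \tag{6}$$

The numbers $q_I=\|w_I\|^2$ sum to one. Call $I$ *admissible* if $|I|\le k$ and $q_I\ge\Lambda^{-1}\prod_{a\in I}v_a$.

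The other sets contribute little to $\langle w,\phi(x)\rangle$ for $x\in G$. First,

$$\sum_I2^{|I|}\|\phi_I(x)\|^2=\prod_a\big(2-K_a(x,z)^2\big)\le\prod_a\big(1+2\rho_a(x,z)^2\big)\le e^{2\Delta^2},$$

so $\sum_{|I|>k}\|\phi_I(x)\|^2\le\gamma^2/64$. Second, the inadmissible sets of size at most $k$ have total $q$-mass at most $\Lambda^{-1}(1+\sum_av_a)^k\le\gamma^2/64$. By Cauchy–Schwarz, each of these two kinds of sets contributes at most $\gamma/8$ in absolute value. Therefore

$$y\sum_{I\text{ admissible}}\langle w_I,\phi_I(x)\rangle\ge\tfrac34\gamma_G. \tag{7}$$

*Sampling.* Draw $T=\lceil400/\gamma_G^2\rceil$ independent sets $I_t$ from the distribution $q$, and keep the admissible draws. With direct sums over the kept draws, let

$$\hat w=\bigoplus_t\frac{w_{I_t}}{\sqrt{Tq_{I_t}}},\qquad\hat\phi(x)=\bigoplus_t\frac{\phi_{I_t}(x)}{\sqrt{Tq_{I_t}}}.$$

Then $\|\hat w\|\le1$ and $\mathbf E\|\hat\phi(x)\|^2\le1$. The mean of $y\langle\hat w,\hat\phi(x)\rangle$ is the left side of (7). Its variance is at most

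$$\frac1T\sum_{I:\,q_I>0}\frac{\langle w_I,\phi_I(x)\rangle^2}{q_I}\le\frac1T\sum_I\|\phi_I(x)\|^2=\frac1T.$$

Call $(x,y)\in G$ *good* if $y\langle\hat w,\hat\phi(x)\rangle\ge\gamma_G/2$ and $\|\hat\phi(x)\|\le5$. By the inequalities of Chebyshev and Markov, each requirement fails with probability at most $0.04$.

*Deleting the unused factors.* Let $U$ be the union of the kept sets. Every kept component of $\hat\phi(x)$ contains the scalar

$$s(x)=\prod_{a\notin U}K_a(x,z)\in[0,1].$$

Omit it, obtaining $\bar\phi$ with $\hat\phi(x)=s(x)\bar\phi(x)$. At a good point $\hat\phi(x)\ne0$, so $s(x)>0$. Thus $\bar\phi(x)$ has the same direction as $\hat\phi(x)$, and $\|\bar\phi(x)\|\ge\|\hat\phi(x)\|\ge\gamma/2$.

The unit vectors $\bar\phi(x)/\|\bar\phi(x)\|$ of the good points are therefore separated with margin $\gamma_G/10$. Fact 1 gives at most $300/\gamma_G^2$ good points $x_i$ such that

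$$F(x)=\sum_i\frac{y_i}{\|\bar\phi(x_i)\|}\langle\bar\phi(x_i),\bar\phi(x)\rangle$$

satisfies $yF(x)\ge\|\bar\phi(x)\|\ge\gamma/2$ at every good point. By (5) and (6), this function agrees on $G$ with (4), for $\alpha_i=y_i/\|\bar\phi(x_i)\|$ and $\beta_t=\prod_{a\in I_t}v_a/(Tq_{I_t})$. We have $|\alpha_i|\le2/\gamma\le\Lambda$, and $\beta_t\le\Lambda$ by admissibility. □

**Proof of Theorem 1:** We first build one random voter. Draw the distances of Lemma 5 and the partition of Lemma 6. If some cell has diameter above $\Delta$, the voter is constant. Otherwise, for each cell whose set $G$ of interior points is non-empty, draw $F_G$ from Lemma 7. On input $x$, the voter finds a center $\hat c$ minimizing $\Sigma(x,\cdot)$, looks up the cell containing $\hat c$, and outputs the sign of that cell's function at $x$. Ties, and cells with no function, are handled by a fixed convention.

Say that the voter *succeeds* at $(x,y)\in S$ if the property in Lemma 5 holds, all cells have diameter at most $\Delta$, $x$ is interior, and $yF_G(x)\ge\gamma/2$ for the group $G$ of $x$. The probability of failure is at most $0.09+0.01+0.05+0.08<1/4$. On success, every near-minimizer $\hat c$ lies in the cell of $x$, so the voter is correct.

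*Size.* Distinct groups are more than $23r$ apart, so $\sum_G\gamma_G^{-2}\le2/\gamma^2$ by Lemma 2(a). The voter therefore uses $\mathcal O(L^3/\gamma^2)$ rescaled distances, anchors and real parameters. Its combinatorial structure consists of the list of centers, their cells, the sets $I_t$ and the anchors of each $F_G$. This structure is specified by $\mathcal O(L^3/\gamma^2)$ pointers into the voter's own lists of distances and anchors.

*Stability.* Regard (4) as a polynomial in the values of the $D_a$ and in the parameters $v_a,\alpha_i,\beta_t$, each within its stated range. It has $n^{\mathcal O(1)}$ terms. Each term is $\alpha_i\beta_t$, times at most $k$ factors of absolute value at most 2, times $n^{\mathcal O(1)}$ factors in $[0,1]$. All these factors are $\mathcal O(1)$-Lipschitz. So the Lipschitz constant of (4) in the maximum norm is at most

$$n^{\mathcal O(1)}2^k\Lambda^2=e^{\mathcal O(L^3\log n)}.$$

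Choose an integer $1/\eta=e^{\mathcal O(L^3\log n)}$, depending only on $n$ and $\gamma$, that exceeds $\Lambda$, $10M$, and $4/\gamma$ times this bound. Round the parameters to multiples of $\eta$. If the inputs are also perturbed by at most $\eta$, each $\Sigma(x,c)$ moves by at most $1/10$, and each $F_G(x)$ moves by at most $\gamma/4$ in total. The rounded voter is thus $\eta$-correct wherever the voter succeeds.

*Voting.* Take the majority of an odd number $N\ge8\ln(2n)$ of independent rounded voters, with $N=\mathcal O(\log n)$. By Hoeffding's inequality, with probability at least $1-ne^{-N/8}\ge1/2$, a majority succeeds at every point of $S$. The vote is a sparse classifier with $J=\mathcal O(NL^3/\gamma^2)$, after padding. Its rule is determined by $\mathcal O(J)$ pointers and $\mathcal O(J)$ rounded parameters, each of $\mathcal O(\log(1/\eta))$ bits. Let $\mathcal R$ be the set of all rules with such a description. □

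Given the Gram matrices of the factors, the construction takes expected time polynomial in $n$ and $p$. The only step needing comment is sampling from $q$. The vector $w$ is an SVM solution $\sum_ib_i\phi(x_i)$. The probability of any membership pattern for the first few factors is a quadratic form in $b$, whose matrix is an entrywise product of $p$ known matrices. So $I$ can be drawn one factor at a time.

## 4 Learning Bounds in terms of the Base Family

We now bound the error of sparse classifiers. Although such a classifier evaluates each of its $J$ distances at $J$ anchors, it pays for each distance only once.

**Lemma 8.** *Fix a base family $\mathcal K$, and fix $J$, $\mathcal R$ and $0<\eta<1$. With probability at least $1-\delta$, every sparse classifier $h$ that is anchored in the training set and uses rescaled distances of members of $\mathcal K$ satisfies*

$$\operatorname{err}(h)\le\widehat{\operatorname{err}}_\eta(h)+\mathcal O\left(\sqrt{\frac{\log|\mathcal R|+Jd_\phi\log(2n/\eta)+\log(1/\delta)}{n}}\right),$$

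*where $\widehat{\operatorname{err}}_\eta(h)$ is the fraction of training points on which $h$ is not $\eta$-correct.*

*Proof.* Suppose some $h$ has $\operatorname{err}(h)>\widehat{\operatorname{err}}_\eta(h)+\epsilon$, where $n\epsilon^2\ge2$. By Chebyshev's inequality, with probability at least $1/2$ its error on an independent second sample of size $n$ exceeds $\widehat{\operatorname{err}}_\eta(h)+\epsilon/2$. We bound the probability that such an $h$ exists by fixing the $2n$ points and randomly swapping the $i$-th points of the two samples, independently for each $i$.

Take an $\eta/2$-net of the rescaled distances on all $4n^2$ pairs (Lemma 4). Replace each distance of $h$ by its approximation in the net, and let $b\in\{0,1\}^{2n}$ mark the points on which the result is not $\eta/2$-correct. Every point misclassified by $h$ is marked, and no point on which $h$ is $\eta$-correct is marked. So the average of $b$ on the second sample exceeds its average on the first by $\epsilon/2$.

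Allowing anchors anywhere among the $2n$ points, $b$ belongs to a set of at most $|\mathcal R|(2n)^J(2n/\eta)^{\mathcal O(Jd_\phi)}$ vectors that does not depend on the swaps. By Hoeffding's inequality, each of them shows such a gap with probability at most $e^{-n\epsilon^2/8}$. A union bound finishes the proof. □

For $K\in\mathcal K^\times$ and $f\in\mathcal F_K$, let $h_f$ be any classifier given by Theorem 1 for the training points with $yf(x)\ge\gamma$. If there are no such points, $h_f$ is arbitrary. Since $\widehat{\operatorname{err}}_\eta(h_f)\le\widehat{\operatorname{err}}^\gamma(f)$, Lemma 8 yields our main result:

**Theorem 2.** *Let $\mathcal K$ be a base family of pseudodimension at most $d_\phi$, and let $n\ge2/\gamma^2$. With probability at least $1-\delta$ over the training set, simultaneously for all $K\in\mathcal K^\times$ and all $f\in\mathcal F_K$,*

$$\operatorname{err}(h_f)\le\widehat{\operatorname{err}}^\gamma(f)+\mathcal O\left(\sqrt{\frac{d_\phi\,\gamma^{-2}L^6\log^2n+\log(1/\delta)}{n}}\right).$$

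No separability of the distribution is assumed. In particular, minimizing the empirical margin error and then pruning gives an agnostic learner. By Hoeffding's inequality, its error exceeds the infimum of $\Pr(Yf(X)<\gamma)$ over all $K\in\mathcal K^\times$ and $f\in\mathcal F_K$ by a term of the same order.

## 5 Bounds for Common Product Families

To apply Theorem 2, one only has to bound the pseudodimension of a single factor. We do this for the families of Section 1.1, and show that the result cannot be improved in general.

### 5.1 Products of Given Kernels

**Lemma 9.** *Any family of pointwise powers of $\ell$ fixed $[0,1]$-valued kernels has pseudodimension at most $2\log_2\ell+2$.*

*Proof.* The powers of one kernel are pointwise ordered, so they produce at most $M+1$ patterns on $M$ pairs with thresholds. Shattering requires $2^M\le\ell(M+1)\le\ell\,2^{M/2+1}$. □

Thus $\tilde{\mathcal O}(\log\ell/\gamma^2)$ examples suffice for the family (2), and for all monomials of any degree in $\ell$ non-negative normalized kernels. The product of $\log\ell$ and $1/\gamma^2$ cannot be replaced by their sum:

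**Theorem 3.** *If $\ell\ge\gamma^{-4}$, there are $N=\Omega(\gamma^{-2}\log\ell)$ points in $\mathbb R^\ell$ every labeling of which is $\gamma$-separated by some diagonal Gaussian kernel. Consequently, any learner given at most $N/2$ examples has expected error at least $1/4$ on some distribution with $\gamma$-separated support.*

*Proof.* Let $g=\lfloor1/(4\gamma^2)\rfloor$ and $b=\lceil\frac12\log_2\ell\rceil$. The points are $x_{j,i}$ for $j\le g$ and $i\le b$. One coordinate holds the value $j$. For each $j$ and each $A\subseteq\{1,\dots,b\}$, a further coordinate $(j,A)$ equals one at the points $x_{j,i}$ with $i\in A$, and zero at all other points. This uses $1+g2^b\le\ell$ coordinates.

Given a labeling, let $A_j$ be the set of $i$ for which $x_{j,i}$ is positive. Put weight $\lambda$ on the first coordinate and on each $(j,A_j)$, and weight zero elsewhere. The points collapse into at most $2g$ classes of constant label, whose feature vectors become orthonormal as $\lambda\to\infty$. The limiting margin is at least $1/\sqrt{2g}>\gamma$.

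For the last claim, take the uniform distribution on these points with a uniformly random labeling. At least half of the points are unseen, and each unseen point is misclassified with probability $1/2$. □

### 5.2 Gaussian Kernels on Learned Features

**Lemma 10.** *The kernels $e^{-(g(x)-g(x'))^2}$, with $g$ a ReLU unit on $\mathbb R^\ell$, form a base family of pseudodimension $\mathcal O(\ell)$.*

*Proof.* Powers are obtained by scaling $(w,b)$. Comparing the kernel at $(x,x')$ with a threshold amounts to comparing $|g(x)-g(x')|$ with a number $t$. Write $u=\langle w,x\rangle+b$ and $u'=\langle w,x'\rangle+b$. The outcome is determined by the signs of $u$, $u'$, $u\pm t$, $u'\pm t$ and $u-u'\pm t$, which are affine in $(w,b)$. An arrangement of $8M\ge\ell+1$ hyperplanes in $\mathbb R^{\ell+1}$ has at most $(16eM/(\ell+1))^{\ell+1}$ faces. Shattering $M$ pairs therefore requires $M=\mathcal O(\ell)$. □

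Hence $\tilde{\mathcal O}(\ell/\gamma^2)$ examples suffice for the family (3), with no restriction on the width, the weights or the inputs.

## 6 Learning Without Searching for the Kernel

Theorem 2 applies to whichever kernel an optimizer returns, but it does not say how to find a good one. For the family (2) we show that the search can be avoided.

**Theorem 4.** *For the family (2) and $n\ge2$, there are $C_\gamma=e^{\mathcal O(L^2)}$ and a randomized algorithm with the following guarantee. Given $\gamma$, the training set and the values of the $d_a$ on it, the algorithm runs in expected time $(\ell n)^{\mathcal O(L^2)}$. With probability at least $1-\delta$, its output $h$ satisfies*

$$\operatorname{err}(h)\le C_\gamma\min_{\lambda,\ f\in\mathcal F_{K_\lambda}}\widehat{\operatorname{err}}^\gamma(f)+\mathcal O\left(\sqrt{\frac{C_\gamma\log n\,\log(\ell n)+\log(1/\delta)}{n}}\right).$$

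Let $S$ be $\gamma$-separated by $K_\lambda$. In this section we set $\rho_a^2=\lambda_ad_a$ and $\rho^2=\sum_a\rho_a^2$. Then $K_\lambda=e^{-\rho^2}$, and Lemma 2 gives centers $c_1,\dots,c_m$.

A **test** is a set $\{x\mid d_a(x,c)\le t\}$ with $c\in S$ and $t\ge0$, or the complement of such a set. A **box** of depth $k$ is an intersection of at most $k$ tests. We identify a box with its indicator function. The set of boxes does not depend on $\lambda$.

We will show that under every distribution on $S$, some shallow box is correlated with the labels. The first step concentrates the distribution near one center. It is a noise-tolerant relative of the majority-based halving argument of Wigderson and Yehudayoff [16] for population recovery (see also [17]).

**Lemma 11.** *Let $\mu$ be a distribution on $S$, and let $s$ be a positive integer with $e^L0.9^s<1$. There are a center $c$ and a convex combination $q$ of boxes of depth $3sL$ such that the measure $\nu=q\mu$ has total mass $|\nu|\ge e^{-sL}$ and*

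$$\nu\{x\mid\rho(x,c)>41r\}\le e^L0.9^s|\nu|.$$

*Proof.* Assign each point to a center within $r$ of it, and let $\nu_i$ be the mass assigned to $c_i$. Starting from $\nu=\mu$, we repeatedly decrease the potential

$$\Phi(\nu)=\sum_i(\nu_i/|\nu|)^{1/s}\in[1,e^L].$$

Give the centers weights proportional to $\nu_i^{1/s}$ and summing to one. For each $a$, take a closed $\rho_a$-ball around a center that has weight above $1/2$ and the smallest possible radius, and call that center $z_a$. Then for every center $c$,

$$\text{the weight of }\{c_i\mid\rho_a(c_i,c)<\rho_a(c,z_a)/2\}\text{ is at most }1/2. \tag{8}$$

Otherwise, by minimality, there would be balls around both $c$ and $z_a$ with radius below $\rho_a(c,z_a)/2$ and weight above $1/2$. Such balls are disjoint, which is impossible.

Call $c_j$ *heavy* if $\nu_j\ge0.9^s|\nu|$. The other centers carry at most $e^L0.9^s|\nu|$ in total, so a heavy center exists. If every heavy center has $\sum_a\rho_a(c_j,z_a)^2\le(20r)^2$, then heavy centers are within $40r$ of one another. In that case we stop, and take $c$ to be any of them.

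Otherwise pick a heavy $c_j$ that violates this bound. Put $b_a=\rho_a(c_j,z_a)$ and

$$\pi(x)=\Pr_a\big(\rho_a(x,c_j)\le b_a/4\big),$$

where $a$ is drawn with probability proportional to $b_a^2$. This is a convex combination of tests. If $x$ is assigned to $c_i$, then

$$\Pr_a\big(\rho_a(x,c_i)\ge b_a/4\big)\le\frac{16\rho(x,c_i)^2}{\sum_ab_a^2}\le0.04.$$

So $\pi(x)\ge0.96$ when $i=j$. For every $i$ we have $\pi(x)\le\pi_i+0.04$, where $\pi_i=\Pr_a(\rho_a(c_i,c_j)<b_a/2)$. By (8), the weighted average of the $\pi_i$ is at most $1/2$.

Replace $\nu$ by $\nu'=\pi^s\nu$. Then

$$\sum_i(\nu_i')^{1/s}\le0.54\sum_i\nu_i^{1/s},\qquad|\nu'|^{1/s}\ge(\nu_j')^{1/s}\ge0.864\,|\nu|^{1/s}.$$

Thus $\Phi(\nu')\le0.625\,\Phi(\nu)$, and we stop after at most $3L$ replacements. Let $q$ be the product of the functions $\pi^s$ used. The remaining mass is at least $0.864^{3sL}\ge e^{-sL}$. □

**Lemma 12.** *Let $P$ be a distribution on $S$ supported within $R=41r$ of a center $c$. There is a partition of the input space into $e^{\mathcal O(L^2)}$ boxes $B$ of depth $\mathcal O(L)$ with*

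$$\sum_B|\mathbf E_P[yB(x)]|\ge\sigma_0\stackrel{\text{def}}{=}\gamma^4e^{-8R^2}/4.$$

*Proof.* Let $(x,y)$ and $(x',y')$ be independent draws from $P$. Put

$$t_a(x)=\rho_a(x,c)^2,\qquad G_a=t_a(x)+t_a(x')-\rho_a(x,x')^2,\qquad G=\sum_aG_a.$$

By the triangle inequality, $|G_a|\le2\sqrt{t_a(x)t_a(x')}$. With $\phi$ the feature map of $K_\lambda$, the margin gives

$$\mathbf E[yy'e^G]=\big\|\mathbf E[ye^{\rho(x,c)^2}\phi(x)]\big\|^2\ge\gamma^2. \tag{9}$$

Let $v_a=\mathbf Et_a(x)$, so $\sum_av_a\le R^2$. Indices with $v_a=0$ have $G_a=0$ almost surely, and we ignore them. For an integer $W$, define $\tilde G_a$ as follows. It is zero if $t_a(x)$ or $t_a(x')$ exceeds $Wv_a$. Otherwise it is obtained from $G_a$ by rounding $t_a(x)$ and $\rho_a(x,x')^2$ up to multiples of $v_a/W$. In the latter case $\rho_a(x,x')^2\le4Wv_a$. So for fixed $x'$, the function $\tilde G_a$ is constant on each cell of a partition into $\mathcal O(W^4)$ boxes of depth 4.

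Since $\mathbf E[\sqrt{t_a}\,\mathbf 1(t_a>Wv_a)]\le\sqrt{v_a/W}$ and $\mathbf E\sqrt{t_a}\le\sqrt{v_a}$,

$$\mathbf E|G_a-\tilde G_a|\le v_a/W+4v_a/\sqrt W\le5v_a/\sqrt W.$$

With $u_a=t_a+v_a$, we also have $|\tilde G_a|\le2\sqrt{u_a(x)u_a(x')}$ and $\sum_au_a(x)\le2R^2$. So both $G$ and $\tilde G=\sum_a\tilde G_a$ are at most $4R^2$ in absolute value.

For a suitable $W=e^{\mathcal O(L)}$, replacing $G$ by $\tilde G$ changes (9) by at most $5R^2e^{4R^2}/\sqrt W\le\gamma^2/4$. Truncating the exponential series at a suitable degree $k_0=\mathcal O(L)$ changes it by at most $2^{-k_0}e^{8R^2}\le\gamma^2/4$ more. Writing $M_{\mathbf a}=\tilde G_{a_1}\cdots\tilde G_{a_j}$ for $\mathbf a=(a_1,\dots,a_j)$, we get

$$\sum_{j\le k_0}\frac1{j!}\sum_{\mathbf a}\mathbf E[yy'M_{\mathbf a}]\ge\gamma^2/2. \tag{10}$$

For fixed $\mathbf a$ and $x'$, the function $M_{\mathbf a}$ is constant on the cells of the common refinement of $j$ partitions. This refinement has $e^{\mathcal O(L^2)}$ boxes of depth $4k_0$. Let $\sigma$ be the largest value of $\sum_B|\mathbf E[yB(x)]|$ over these refinements. Since $|\mathbf E[yB(x)]|\le P(B)$, Cauchy–Schwarz gives $|\mathbf E_x[yM_{\mathbf a}]|\le(\sigma\,\mathbf E_xM_{\mathbf a}^2)^{1/2}$. Averaging over $x'$,

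$$\mathbf E[yy'M_{\mathbf a}]\le\big(\sigma\,\mathbf EM_{\mathbf a}^2\big)^{1/2}\le\sqrt\sigma\;\mathbf E\prod_{i\le j}2u_{a_i}(x).$$

The left side of (10) is thus at most $\sqrt\sigma\,e^{4R^2}$, and so $\sigma\ge\sigma_0$. □

**Proof of Theorem 4:** Let $\hat\epsilon$ be the minimum in the statement, and let $S$ be the training points on which a minimizer has margin $\gamma$. We may assume $S$ is non-empty.

Given a distribution $\mu$ on $S$, apply Lemma 11 with $s=\mathcal O(L)$ chosen so that $e^L0.9^s\le\sigma_0/4$. Then apply Lemma 12 to $\nu$ conditioned on the ball of radius $41r$ around $c$. Accounting for the mass outside that ball,

$$\sum_B|\mathbf E_\mu[yq(x)B(x)]|\ge e^{-sL}\sigma_0/2.$$

There are $e^{\mathcal O(L^2)}$ terms, and $q$ is a convex combination of boxes. So some box $B'$ of depth $\mathcal O(L^2)$ has $|\mathbf E_\mu[yB'(x)]|\ge\theta$, where $\theta=e^{-\mathcal O(L^2)}$ depends only on $\gamma$.

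On the training set, every test agrees with one whose radius is the $d_a$-distance from $c$ to a training point. So it suffices to consider $(\ell n)^{\mathcal O(L^2)}$ boxes, built from tests specified by an index $a$, two training points and a bit. By the minimax theorem, some convex combination $F$ of these boxes and their negatives has $yF(x)\ge\theta$ on $S$.

The algorithm minimizes the training average of $\max(0,1-yF(x)/\theta)$ over all such combinations. This is a linear program, and its value is at most $2\hat\epsilon/\theta$. Its solution therefore has $yF(x)\ge\theta/2$ on all but a fraction $4\hat\epsilon/\theta$ of the training set.

As in [18], draw $T=\lceil8\theta^{-2}\ln(2n)\rceil$ terms of $F$ according to their weights, and let $h$ be the sign of their sum. By Hoeffding's inequality, with probability at least $1/2$ it is correct on all training points with $yF(x)\ge\theta/2$. Repeat until this happens.

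The classifier $h$ is determined by $N=\mathcal O(TL^2)$ training points and $b=\mathcal O(N\log(2\ell))$ further bits. Apply Hoeffding's inequality to the other training points, with a union bound over descriptions, as in [19]. With probability at least $1-\delta$, the error of $h$ exceeds its training error by $\mathcal O\big(\sqrt{(N\log n+b+\log(1/\delta))/n}\big)$. This is the claimed bound. □

## 7 Conclusion and Discussion

The additive bound of [1] charges for every parameter of the kernel. We have shown that for products, the margin limits how many of those parameters need to be paid for: only $\tilde{\mathcal O}(1/\gamma^2)$ factors are needed to reproduce the classification. This gives a bound, tight up to logarithms, for all products over any base family. The bound requires pruning, since it is false for the unpruned classifiers.

Several questions remain. We have not tried to minimize the logarithmic factors in Theorem 2. Theorem 4 loses a factor $C_\gamma$, both in the sample size and in front of the empirical error, and we do not know whether an efficient algorithm can avoid either loss. The exponent in its running time is not known to be optimal either. Parities of $k$ Boolean coordinates are separated by diagonal Gaussian kernels with margin approaching $2^{-k/2}$. So for fixed $\gamma$ and large $\ell$, statistical query algorithms need time $\ell^{\Omega(L)}$ [20], while our exponent is $\mathcal O(L^2)$.

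## References

1. Srebro, N., Ben-David, S.: Learning bounds for support vector machines with learned kernels. In: COLT. (2006)
2. Lanckriet, G.R.G., Cristianini, N., Bartlett, P., El Ghaoui, L., Jordan, M.I.: Learning the kernel matrix with semidefinite programming. J. Mach. Learn. Res. **5** (2004)
3. Chapelle, O., Vapnik, V., Bousquet, O., Mukherjee, S.: Choosing multiple parameters for support vector machines. Machine Learning **46** (2002)
4. Varma, M., Babu, B.R.: More generality in efficient multiple kernel learning. In: ICML. (2009)
5. Wilson, A.G., Hu, Z., Salakhutdinov, R., Xing, E.P.: Deep kernel learning. In: AISTATS. (2016)
6. Cortes, C., Mohri, M., Rostamizadeh, A.: New generalization bounds for learning kernels. arXiv:0912.3309 (2009)
7. Kakade, S.M., Shalev-Shwartz, S., Tewari, A.: Regularization techniques for learning with matrices. J. Mach. Learn. Res. **13** (2012)
8. Ying, Y., Campbell, C.: Generalization bounds for learning the kernel. In: COLT. (2009)
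9. Ruan, F., Liu, K., Jordan, M.I.: Taming nonconvexity in kernel feature selection—favorable properties of the Laplace kernel. arXiv:2106.09387 (2021)
10. Alon, N., Hanneke, S., Holzman, R., Moran, S.: A theory of PAC learnability of partial concept classes. In: FOCS. (2021)
11. Herold, M.G., Nanongkai, D., Spoerhase, J., Varma, N., Wu, Z.: Sublinear data structures for nearest neighbor in ultra high dimensions. In: SoCG. (2025)
12. Miller, G.L., Peng, R., Xu, S.C.: Parallel graph decompositions using random shifts. In: SPAA. (2013)
13. Clarkson, K.L., Hazan, E., Woodruff, D.P.: Sublinear optimization for machine learning. J. ACM **59** (2012)
14. Arora, S., Ge, R., Neyshabur, B., Zhang, Y.: Stronger generalization bounds for deep nets via a compression approach. In: ICML. (2018)
15. Anthony, M., Bartlett, P.L.: Neural Network Learning: Theoretical Foundations. Cambridge University Press (1999)
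16. Wigderson, A., Yehudayoff, A.: Population recovery and partial identification. In: FOCS. (2012)
17. De, A., Saks, M., Tang, S.: Noisy population recovery in polynomial time. arXiv:1602.07616 (2016)
18. Schapire, R.E., Freund, Y., Bartlett, P., Lee, W.S.: Boosting the margin: a new explanation for the effectiveness of voting methods. Ann. Statist. **26** (1998)
19. Littlestone, N., Warmuth, M.K.: Relating data compression and learnability. Manuscript (1986)
20. Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., Rudich, S.: Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In: STOC. (1994)

## A Analysis of the Assumptions

We show that four natural strengthenings of Theorem 2 are false. In each example the base family has pseudodimension $\mathcal O(\log\ell)$, yet $\Omega(\ell)$ examples are needed at a constant margin. Below, $K_\lambda$ is the diagonal Gaussian kernel and $\mathbf e_1,\dots,\mathbf e_\ell$ is the standard basis.

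### A.1 Omitting the pruning step

Let $X$ be uniform on the $\mathbf e_a$, let $Y=1$, and let $n\le\ell/2$. Let $A$ be the set of indices missing from the training set. Put $\lambda_a=\ln(4\ell)$ for $a\in A$ and $\lambda_a=0$ otherwise, and take

$$f=\tfrac34K_\lambda(0,\cdot)-\tfrac1{4\ell}\sum_{a\in A}K_\lambda(\mathbf e_a,\cdot)\in\mathcal F_{K_\lambda}.$$

Then $f\ge1/2$ on the training set, while $f(\mathbf e_a)<0$ for $a\in A$. So $\widehat{\operatorname{err}}^{1/2}(f)=0$ and $\operatorname{err}(f)\ge1/2$.

A ReLU layer can map any number of points on a circle to the standard basis, and the center of the circle to the origin. For the family (3), the same failure therefore occurs at every sample size, already for inputs in the plane.

### A.2 Allowing a bias term

Label the $\mathbf e_a$ arbitrarily. Put $\lambda_a=0$ for positive points and $\lambda_a=\ln4$ for negative points. Then $K_\lambda(0,\cdot)-1/2$ has margin $1/4$. All labelings of $\ell$ points are realized, so every learner needs $\Omega(\ell)$ examples, as in Theorem 3.

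### A.3 Mixing bandwidths

Replace $K_\lambda$ by $\int K_{s\lambda}\,d\pi(s)$, where $\pi$ is a probability measure on $[0,\infty)$ other than a point mass. This covers the Matérn and rational quadratic kernels. The functions $1$ and $e^{-s}$ are linearly independent in $L_2(\pi)$, so some unit vector $g\in L_2(\pi)$ satisfies

$$\int g(s)\,d\pi(s)=-\int g(s)e^{-s}\,d\pi(s)=\gamma_\pi>0.$$

The predictor $f(x)=\int g(s)K_{s\lambda}(0,x)\,d\pi(s)$ has norm at most one for the mixture kernel. Its value at $\mathbf e_a$ is $\gamma_\pi$ if $\lambda_a=0$, and $-\gamma_\pi$ if $\lambda_a=1$. All labelings of $\ell$ points are again realized, at a margin that does not depend on $\ell$.

### A.4 Allowing negative kernel values

On $\{\pm1\}^\ell$, take the kernels $K_a(x,x')=x[a]x'[a]$ together with the constant kernel. This family has $\ell+1$ members, is normalized, and is closed under powers. Its products separate every parity function with margin one, and parities realize all labelings of the $\ell$ points with a single negative coordinate.
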